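# Best Arm Identification for Bandits with Time-Averaged Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best arm identification when an adversary may change the means of all $K$ arms in every round, as long as one arm is always best. Zierahn et al. (2026) treat constant gaps and ask what can be guaranteed in terms of time-averaged gaps. We answer this with matching upper and lower bounds. If the running averages of the gaps stay above $\Delta_{(1)}\le\dots\le\Delta_{(K-1)}$, then the optimal expected sample complexity at high confidence is of order $\Delta_{(1)}^{-1}\sum_k\Delta_{(k)}^{-1}\ln\frac1\delta$. This is up to $\sqrt K$ times the classical complexity, and up to $K$ times smaller than the cost of uniform sampling. At moderate confidence an entropy integral enters. For small gaps we determine the complexity there too, by an explicit recursion. For equal gaps it gives $K\Delta^{-2}\sqrt{\ln(1/\delta)\ln(K/\delta)}$. One learner, Elimination Against a Leader (EAL), attains these bounds without knowing the gaps, up to an iterated logarithm added to $\ln\frac1\delta$.

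## 1 Introduction

In Best Arm Identification (BAI) a learner pulls one of $K$ arms per round, observes a noisy reward, and has to name the arm with the highest mean. In the fixed-confidence setting the answer may be wrong with probability at most $\delta$, and the learner should stop early. With i.i.d. rewards and gaps $\Delta_{(k)}$, the number of rounds needed as $\delta\to0$ is of order $\sum_k\Delta_{(k)}^{-2}\ln\frac1\delta$.

Rewards in online experiments are seldom i.i.d. Zierahn et al. (2026) introduced Shifting Means, where an adversary moves all means by a common amount in each round, and showed that the same order is attainable. They also observed that their stopping rule stays correct when the gaps move too, provided that the best arm does not change. They left open how quickly one can stop in that larger model, and singled out guarantees in terms of time-averaged gaps as a major challenge.

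We take up this question. Suppose that from some round $n_0$ on, the running average of each gap stays above a positive level. The gaps themselves may vanish for long stretches. The difficulty is that an average counts all rounds equally, while a learner cannot watch every arm closely in all rounds. An arm can build up its cumulative gap while it is one of many candidates, and then tie with the best arm once the learner turns to it.

**Contributions**

1. We find the optimal sample complexity for every profile of time-averaged gaps. For small $\delta$ it is, up to universal constants,
$$
n_0+\frac1{\Delta_{(1)}}\left(\sqrt{Kn_0\ln\tfrac1\delta}+\sum_{k=1}^{K-1}\frac{\ln\frac1\delta}{\Delta_{(k)}}\right).\tag{1}
$$
The last term is necessary even for deterministic sequences of means (Theorem 2). So the classical formula fails when gaps are replaced by their time averages.

2. We extend the characterization to moderate confidence (Theorem 1). There the cost also depends on how many arms can look good by chance. In the i.i.d. problem with equal gaps, the $\ln K$ from a union bound can be removed. Here its square root remains (Theorem 6).

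3. We propose EAL, which needs only $\delta$ and the scale of the rewards. It comes with a pathwise stopping guarantee for arbitrary gap sequences (Theorem 4) and a non-asymptotic bound on its expected stopping time (Theorem 5).

4. We prove the matching lower bound (Theorem 7). The environment uses rejection sampling to select arms that have a large cumulative gap but whose data do not show it.

**Limitations** Our constants are universal but large, and we report no experiments. For $\delta>1/\ln(Kn_0/\Delta_{(1)})$ the bounds can differ by an iterated logarithm. For $\delta>1/K$ the characterization needs a smallness condition, which gaps of at most $1/\sqrt{\log_2K}$ satisfy. Theorem 7 uses an adaptive adversary. Optimality refers to the worst case over all instances with a given profile.

**Related Work** For i.i.d. rewards, Even-Dar et al. (2006) and Mannor and Tsitsiklis (2004) found the order $K\Delta^{-2}\ln\frac1\delta$ for equal gaps. Garivier and Kaufmann (2016) found the exact asymptotics in parametric models, and Degenne and Serré (2026) treat general ones. Some iterated logarithm is unavoidable when the gaps are unknown (Farrell, 1964). Under common shifts, Zierahn et al. (2026) and, for linear rewards, Kim (2026) give sample complexity bounds. Both require constant gaps.

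For varying gaps, Allesiardo et al. (2017) obtain order $K\Delta^{-2}\ln\frac K{\delta\Delta}$ under a lower bound $\Delta$ on an averaged gap. Fiez et al. (2024) eliminate arms by importance-weighted cumulative gains, as we do. We know of no earlier matching bounds for a general profile.

The closest work is on fixed budgets. Abbasi-Yadkori et al. (2018) show that adversarial BAI has complexity $K/\Delta_{(1)}^2$. They also show that robustness to adversaries forces a complexity $\Delta_{(1)}^{-1}\max_kk/\Delta_{(k)}$ on stochastic instances. The coefficient of $\ln\frac1\delta$ in (1) is within a factor $O(\ln K)$ of this quantity. Theorem 2 is a multi-scale version of their idea of hiding a hard arm among easier ones during an initial phase.

We borrow several tools. Our leader is the $\frac12$-Tsallis forecaster (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021), with large estimates skipped as in Huang et al. (2022). The threshold is a stitched boundary (Howard et al., 2021), and the analysis uses chaining (Dudley, 1967). Parallel copies for bounds in expectation come from Chen and Li (2015). The change of measure in Theorem 7 resembles the spine method of Lyons et al. (1995).

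**Outline of the paper** Section 2 defines the model and states the main theorem. Section 3 shows why the classical complexity fails. Section 4 develops EAL, Section 5 gives the matching lower bound, and Section 6 concludes. The proofs are in the appendices.

## 2 Setup and Notation for Time-Averaged Gaps

There are $K\ge2$ arms. In round $t$ the learner draws $A_t\sim w_t$, the environment draws potential rewards $(X_{t,a})_{a\in[K]}$, and the learner sees $X_t=X_{t,A_t}$. The distribution $w_t$ is a function of the history, which consists of the past arms, rewards and random draws of the learner.

Let $\mathcal F_{t-1}$ contain the history and any hidden state of the environment. Given $\mathcal F_{t-1}$, the arm has law $w_t$ and is independent of the potential rewards. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and $\mu_{t,a}=\mathbb E_tX_{t,a}$. An instance consists of an environment and an arm $a^*$ satisfying the following.

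**Assumption 1.** Almost surely, for all $t$ and $a$,

- (a) $\mathbb E_t\,e^{|X_{t,a}|}\le3$;
- (b) the gap $\Delta_{t,a}:=\mu_{t,a^*}-\mu_{t,a}$ is nonnegative.

Part (a) fixes the unit of measurement, and holds for rewards in $[-1,1]$. Shifting Means with mean range $U$ and variance proxy $\sigma^2$ satisfies the assumption after the rewards are divided by $3\sqrt{\sigma^2+U^2}$.

A learner with stopping time $\tau$ and recommendation $\tilde a$ is *$\delta$-correct* if $\mathbb P(\tau<\infty,\ \tilde a\ne a^*)\le\delta$ on every instance. Throughout, $\delta\le1/10$ and $L:=\ln\frac1\delta$. The letters $c,C$ denote positive universal constants that may change between occurrences.

A *profile* is a vector $\boldsymbol\Delta$ with
$$0<\Delta_{\min}=\Delta_{(1)}\le\dots\le\Delta_{(K-1)}=\Delta_{\max}\le\tfrac14 .$$
For an integer $n_0\ge2$, let $\mathcal C(\boldsymbol\Delta,n_0)$ be the class of instances in which the numbers
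$$\inf_{t\ge n_0}\frac1t\sum_{s\le t}\Delta_{s,a},\qquad a\ne a^*,$$
once sorted, almost surely dominate $\boldsymbol\Delta$. We want to determine
$$\mathrm{OPT}:=\inf_{\delta\text{-correct learners}}\ \sup_{\mathcal C(\boldsymbol\Delta,n_0)}\mathbb E[\tau].$$
The learners in this infimum may depend on $\boldsymbol\Delta$ and $n_0$.

Put $J=\lfloor\log_2(K-1)\rfloor$ and $d_j=\Delta_{(2^j)}$. A *schedule* is a vector $t_0\ge\dots\ge t_J>0$. Think of $t_j$ as a deadline after which only about $2^j$ candidates remain. For $\ell\ge1$ define
$$
V_j=\sum_{i=j}^J2^it_i,\qquad E_j=\sum_{i=j+1}^J\big(\sqrt{i-j}-\sqrt{i-j-1}\big)\sqrt{V_i},\qquad\Gamma_j=\sqrt{\ell V_j}+E_j.\tag{2}
$$
Here $V_j$ is the order of the variance of an arm's estimated cumulative gap at time $t_j$. The term $E_j$ accounts for the luckiest $2^j$ survivors. Thus $\Gamma_j$ measures the cumulative gap that can stay hidden until time $t_j$.

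The *critical schedule* solves
$$t_j=n_0+\Gamma_j/d_j,\qquad j=J,J-1,\dots,0.\tag{3}$$
In this order, each step is a quadratic equation in $\sqrt{V_j}$ with one positive root. We set $\mathcal T(\ell)=\mathcal T(\boldsymbol\Delta,n_0,\ell):=t_0$.

**Theorem 1.** *Suppose that $\Delta_{\max}^2\log_2K\le L$, which always holds if $\delta\le1/K$. Let $\ell=L+\ln\ln(Kn_0/\Delta_{\min})$. Then*
$$c\,\mathcal T(L)\le\mathrm{OPT}\le C\,\mathcal T(\ell)\le C\,\frac\ell L\,\mathcal T(L).$$
*EAL attains the upper bound without knowing $\boldsymbol\Delta$ or $n_0$. In particular, $\mathrm{OPT}\asymp\mathcal T(L)$ if also $\delta\le1/\ln(Kn_0/\Delta_{\min})$.*

This follows from Theorems 5, 6(a) and 7.

## 3 The Stationary Complexity Fails

Suppose that one arm has average gap $\Delta$ and all other suboptimal arms have average gap $g\gg\Delta$. For the first $cKL/g^2$ rounds, give every suboptimal arm the gap $g$. This is too short to rule them all out. The hard arm now has cumulative gap $cKL/g$. It can therefore tie with the best arm until round $cKL/(g\Delta)$, and during the tie the learner gains no evidence against it.

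Repeating this at every scale gives the next result, proved in Appendix A. Write $H:=\sum_k1/\Delta_{(k)}$.

**Theorem 2.** *For every profile and every $\delta$-correct learner, some instance in $\mathcal C(\boldsymbol\Delta,2)$ with deterministic means and independent rewards in $\{-1,1\}$ has*
$$\mathbb E[\tau]\ge\frac{HL}{640\,\Delta_{\min}}.$$

The ratio of $H/\Delta_{\min}$ to $\sum_k\Delta_{(k)}^{-2}$ lies between $1$ and $\sqrt K$. The example with $\Delta=g/\sqrt K$ attains the order $\sqrt K$.

## 4 Design and Sample Complexity Analysis of the EAL Strategy

We first describe a single *race*, starting with its stopping rule and then its sampling rule. EAL runs several races in parallel.

### 4.1 The Stopping and Recommendation Rules

A race keeps a set $S_t$ of $k_t$ candidates, with $S_1=[K]$. It also keeps a distribution $p_t$ on $S_t$, called the *leader*. It samples and estimates by
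$$w_{t,a}=\frac{p_{t,a}}2+\frac1{2k_t},\qquad\hat\mu_{t,a}=\frac{X_t\mathbb 1\{A_t=a\}}{w_{t,a}},\qquad a\in S_t.$$
No mixture of arms beats $a^*$ in expectation. So the evidence against a candidate is its estimated loss to the leader,
$$Z_{t,a}=\sum_{s\le t}\big(\langle p_s,\hat\mu_s\rangle-\hat\mu_{s,a}\big).$$
With $\lambda_m=2^{-m}/K$, arm $a$ is removed after round $t$ if
$$Z_{t,a}\ge\min_{m\ge1}\Big\{6\lambda_m\sum_{s\le t}k_s+\frac1{\lambda_m}\ln\frac{m(m+1)}\delta\Big\}.\tag{4}$$
The race stops when at most one candidate is left and recommends it. If none is left, it recommends any arm.

**Theorem 3.** *For any predictable choice of leaders, a race removes $a^*$ with probability at most $\delta$. Hence it is $\delta$-correct.*

The proof is in Appendix B. Each arm faces a single opponent, so no union bound over arms is needed.

### 4.2 The Sampling Rule

The leader should earn almost as much as $a^*$. We take
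$$p_t=\arg\max_{p\in\triangle(S_t)}\Big\{\sum_{s<t}\langle p,\tilde\mu_s\rangle+2\sqrt t\sum_{a\in S_t}\sqrt{p_a}\Big\},\qquad\tilde\mu_{t,a}=\hat\mu_{t,a}\mathbb 1\{4p_{t,a}\hat\mu_{t,a}^2\le t\}.$$
The next guarantee needs no profile. It also applies to gaps that appear late or decay over time.

**Theorem 4.** *There is a universal $C_0$ with the following property. Fix an instance, an integer schedule, and $\ell\ge L+\ln\ln(4Kt_0)$. Let $\mathcal G$ be the event that for every $j$, fewer than $2^j$ arms $a\ne a^*$ satisfy*
$$\sum_{t\le t_j}\Delta_{t,a}<C_0\big(\Gamma_j+K(\ell+J-j)\big).$$
*Then the probability that $\mathcal G$ holds and the race has not stopped by round $t_0$ is at most $2\delta$.*

The race does not know the schedule. The proof, in Appendix C, chains over the shrinking sets of candidates.

### 4.3 Expected Sample Complexity

A race that has removed $a^*$ may never end. Restarting it would discard evidence that may not return for a long time. We therefore start all races in the first round.

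> **Algorithm 1: Elimination Against a Leader (EAL).** For $i=1,2,\dots$, race $i$ has confidence $\delta8^{-i}$. In each round:
>
> 1. Draw $I$ with $\mathbb P(I=i)=2^{-i}$ and play the arm drawn by race $I$.
> 2. Give the reward to race $I$, and give reward $0$ to all other races.
> 3. If some race has stopped, stop and return its recommendation.

A race that has seen only zeros removes no arm and keeps a uniform leader. So only races that have been drawn need to be stored.

**Theorem 5.** *EAL is $\delta$-correct. If $\ell\ge L+\ln\ln(Kn_0/\Delta_{\min})$ and $\ell\ge\Delta_{\max}^2\log_2K$, then $\mathbb E[\tau]\le C\,\mathcal T(\ell)$ on every instance in $\mathcal C(\boldsymbol\Delta,n_0)$.*

The proof is in Appendix E.

### 4.4 Interpretable Bounds

Let $\mathcal S(\ell)=n_0+(\sqrt{Kn_0\ell}+H\ell)/\Delta_{\min}$, so that (1) equals $\mathcal S(L)$.

**Theorem 6.** *Let $\ell\ge1$.*

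- *(a) For $0<q\le1$ and $\ell'\ge\ell$, we have $\mathcal T(q\boldsymbol\Delta,n_0,\ell')\le\frac{\ell'}{\ell q^2}\,\mathcal T(\boldsymbol\Delta,n_0,\ell)$.*
- *(b) $c\,\mathcal S(\ell)\le\mathcal T(\ell)\le C\,\mathcal S(\ell+\ln K)$.*
- *(c) If $n_0=2$ and $\Delta_{(k)}=\Delta$ for all $k$, then $\mathcal T(\ell)\asymp K\Delta^{-2}\sqrt{\ell(\ell+\ln K)}$.*
- *(d) If $n_0=2$ and $\Delta_{(k)}=k\Delta$ for all $k$, then $\mathcal T(\ell)\asymp\Delta^{-2}(\ell+\ln K)\ln K$.*

The proof is in Appendix D. By (b) and Theorem 1, OPT is of the order (1) for every profile once
$$\delta\le\min\{1/K,\ 1/\ln(Kn_0/\Delta_{\min})\}.$$
In this range, $\mathrm{OPT}=O(n_0)$ exactly when $n_0$ is at least of order $KL/\Delta_{\min}^2$, however large the other gaps are. A guarantee that improves on uniform sampling must therefore use the averages well before the stopping time.

## 5 Lower bounds

**Theorem 7.** *Suppose that $\Delta_{\max}^2\log_2K\le L$. For every $\delta$-correct learner, some instance in $\mathcal C(\boldsymbol\Delta,n_0)$ with rewards in $\{-1,1\}$ has*
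$$\mathbb P\big(\tau>c\,\mathcal T(L)\big)\ge c.$$

Equal gaps show the idea. For $cKL/\Delta^2$ rounds, let half of the arms have gap $\Delta$, so that they occupy the learner. Give the other half a gap of order $\Delta\sqrt{\ln K/L}$. Each of these still produces data typical of the first half with probability about $K^{-c}$, so some of them escape notice. Their larger cumulative gap then pays for a longer tie with the best arm.

The proof, in Appendix F, does this at all scales at once. Each arm has a hidden type, and arms are discarded at random so that the likelihood of the survivors is known exactly. The learner can disturb any one scale by concentrating its samples. We show that such a disturbance passes to later scales only with exponent $7/8$, so the total loss is a constant factor.

## 6 Discussion & Conclusion

Time-averaged gaps do determine a sample complexity, and it differs from the stationary one in two ways. At high confidence, one of the two factors $1/\Delta_{(k)}$ in each classical term becomes $1/\Delta_{\min}$. At moderate confidence, an arm that escapes early elimination by chance may be impossible to eliminate for a long time, which produces the term $E_j$.

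Three questions remain open. The first is the exact constant as $\delta\to0$. The second is whether oblivious adversaries can force the whole of $E_j$. The third is the precise price of not knowing the profile when $\delta$ is constant.

## A The Stationary Complexity Fails - Details

In both lower bounds we let the learner keep sampling after $\tau$, and we use two facts. First, the KL divergence of a $\pm1$ variable with mean $-h$ relative to one with mean $0$ is at most $h^2$. Second, for any laws $P,P'$ and event $\mathcal A$,
$$P'(\mathcal A)\le\delta\quad\Longrightarrow\quad P(\mathcal A)\le0.28+2\,\mathrm{KL}(P\|P')/L.\tag{5}$$
Indeed, the Donsker–Varadhan inequality for $\frac L2\mathbb 1_{\mathcal A}$ gives $\frac L2P(\mathcal A)\le\mathrm{KL}(P\|P')+\ln(1+\sqrt\delta)$, and $2\sqrt\delta/L\le0.28$ for $\delta\le1/10$.

Our alternative instances contain ties, but this is inessential. The events we consider are decided by a deterministic time, after which all arms except the designated best one can be made strictly worse.

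**Proof of Theorem 2.** Let $g_m=2^m\Delta_{\min}$ for $0\le m\le M$, where $M$ is the first index with $g_M\ge\Delta_{\max}$. With $\varepsilon=1/160$ put
$$N_m=\#\{k:\Delta_{(k)}\le g_m\},\qquad b_m=\frac{N_m}{g_m},\qquad B_m=\sum_{i=m}^Mb_i,\qquad u_m=\frac{\varepsilon LB_m^2}{B_0g_m}.$$
Set $u_{M+1}=B_{M+1}=0$. Then $B_0\ge H/2$ and $u_m\ge2u_{m+1}$.

Let $G$ be the piecewise linear function through the origin and the points $(u_m,g_mu_m)$. We have $G(u)\ge g_mu$ on $[0,u_m]$, because this holds at the vertices. Consequently $0\le G'\le g_m\le1/2$ on $(u_{m+1},u_m)$.

Arm $K$ has mean $0$. Assign the labels $1,\dots,K-1$ to the other arms uniformly at random. The *exit time* of label $k$ is $u_m$ for the least $m$ with $g_m\ge\Delta_{(k)}$. Its gap in round $t$ is the integral over $[t-1,t]$ of the function that equals $G'$ before its exit time and $1/2$ afterwards. All its running averages are at least $\Delta_{(k)}$.

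For each labelling, let the alternative give the arm with label $1$ mean $0$ throughout, and designate that arm as best. Labels with exit time at least $t-1$ are exchangeable given the first $t-1$ rounds. So label $1$ is pulled in round $t$ with probability at most one over their number. By the chain rule and Jensen's inequality, the divergence over the first $\lfloor u_0\rfloor$ rounds, averaged over labellings, is at most
$$\sum_m\frac{(G(u_m)-G(u_{m+1}))^2}{N_m(u_m-u_{m+1})}\le\sum_m\frac{(2\varepsilon Lb_mB_m/B_0)^2}{N_mu_m/2}=8\varepsilon L=\frac L{20}.$$
Fix a labelling whose divergence is at most $L/20$. By (5) and $\delta$-correctness on both instances, $\mathbb P(\tau\le u_0)\le0.38+\delta\le1/2$. Hence $\mathbb E\tau\ge u_0/2\ge HL/(640\Delta_{\min})$. ∎

## B Upper Bound - Stopping and Recommendation Rules - Details

**Lemma 8.** *Let $0\le b_{t,a}\le\rho w_{t,a}$ be predictable, and put $\sigma_t=\sum_ab_{t,a}^2/w_{t,a}$, with $0/0=0$. Let $\zeta_t$ be adapted with $|\zeta_t|\le|X_t|\,b_{t,A_t}/w_{t,A_t}$. Then for $0\le\lambda\le1/\rho$,*
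$$\mathbb E_te^{\lambda\zeta_t}\le\exp(\lambda\mathbb E_t\zeta_t+2\lambda^2\sigma_t).$$
*If $\sum_t\sigma_t\le\Sigma$ over a fixed interval of rounds, then given the past at its start, with probability at least $1-e^{-x}$,*
$$\sum_t(\zeta_t-\mathbb E_t\zeta_t)\le3\sqrt{\Sigma x}+\rho x.$$

*Proof.* If $|z|\le u|X|$ with $u\le1$, the power series gives $e^z-1-z\le u^2(e^{|X|}-1)$. Take $z=\lambda\zeta_t$ and $u=\lambda b_{t,A_t}/w_{t,A_t}$, and use Assumption 1(a). The second claim is Markov's inequality for the resulting supermartingale with $\lambda=\min\{\sqrt{x/\Sigma},1/\rho\}$. ∎

**Proof of Theorem 3.** While the race runs and $a^*\in S_t$, the increments of $Z_{t,a^*}$ have nonpositive conditional mean. Lemma 8 applies with $b_{t,a}=|p_{t,a}-\mathbb 1\{a=a^*\}|$, $\rho=2K$ and $\sigma_t\le2+2k_t\le3k_t$. So $\exp(\lambda_mZ_{t,a^*}-6\lambda_m^2\sum_{s\le t}k_s)$ is a supermartingale over these rounds. By Ville's inequality it reaches $m(m+1)/\delta$ with probability at most $\delta/(m(m+1))$. Sum over $m$. ∎

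## C Upper Bound - Sampling Rule - Details

**Lemma 9.** *If the race runs in round $T$ and $a^*\in S_T$, then*
$$\sum_{t\le T}\big(\tilde\mu_{t,a^*}-\langle p_t,\tilde\mu_t\rangle\big)\le\sum_{t\le T}\frac2{\sqrt t}\Big(\sqrt{k_t}+\sum_ap_{t,a}^{3/2}\tilde\mu_{t,a}^2\Big).$$

*Proof.* Let $\Phi_t(y)=\max_{p\in\triangle(S_t)}\{\langle p,y\rangle+2\sqrt t\sum_a\sqrt{p_a}\}$. For $\nu>\max_{a\in S_t}y_a$, Lagrangian relaxation gives
$$\Phi_t(y)\le\nu+\sum_{a\in S_t}\frac t{\nu-y_a}.$$
At $y=\sum_{s<t}\tilde\mu_s$, equality holds for the multiplier $\nu$ with $\sqrt{p_{t,a}}=\sqrt t/(\nu-y_a)$. Use the same $\nu$ at $y+\tilde\mu_t$. Each $z_a=\tilde\mu_{t,a}\sqrt{p_{t,a}/t}$ has $|z_a|\le1/2$, so $(1-z_a)^{-1}\le1+z_a+2z_a^2$. Therefore
$$\Phi_t(y+\tilde\mu_t)\le\Phi_t(y)+\langle p_t,\tilde\mu_t\rangle+\frac2{\sqrt t}\sum_ap_{t,a}^{3/2}\tilde\mu_{t,a}^2.$$
Since $S_t\subseteq S_{t-1}$, we also have $\Phi_t\le\Phi_{t-1}+2\sqrt{k_t}(\sqrt t-\sqrt{t-1})$. Telescope, using $\Phi_1(0)=2\sqrt{k_1}$ and $\Phi_T(y)\ge y_{a^*}$. ∎

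**Proof of Theorem 4.** Set $t_i=0$ for $i>J$, and $\bar k_t=2^{i+2}$ for $t_{i+1}<t\le t_i$. Then $\sum_{t\le t_i}\bar k_t\le4V_i$.

Call a round $t\le t_0$ *regular* if the race is running, $a^*\in S_t$, and $k_s\le\bar k_s$ for all $s\le t$. Regularity is predictable. Whenever we apply Lemma 8, we set the terms of all other rounds to zero.

Fix $j$ and let $R_j=\Gamma_j+K(\ell+J-j)$. Put $q_0=0$ and $q_r=2^{r-1}\lceil\ell\rceil$ for $r\ge1$. Sums over $r$ run over those $r\ge0$ with $j+q_r\le J$. For $r\ge1$ we have $\sqrt{q_{r+1}}\le5(\sqrt{q_r}-\sqrt{q_{r-1}})$. As $V_i$ decreases in $i$, it follows that
$$\sum_r\sqrt{q_{r+1}V_{j+q_r}}\le5\Gamma_j,\qquad\sum_rq_{r+1}\le4(\ell+J-j).\tag{6}$$

*Step 1: the leader.* Let
$$\zeta_t=\frac2{\sqrt t}\sum_ap_{t,a}^{3/2}\tilde\mu_{t,a}^2+\langle p_t,\tilde\mu_t-\hat\mu_t\rangle-\tilde\mu_{t,a^*}.$$
At most one of the first two terms is nonzero, and its absolute value is at most $p_{t,A_t}|\hat\mu_{t,A_t}|$. So Lemma 8 applies with $b_{t,a}=p_{t,a}+\mathbb 1\{a=a^*\}$, $\rho=3K$ and $\sigma_t\le6k_t$. Moreover,
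$$|\hat\mu_{t,a}-\tilde\mu_{t,a}|\le2\sqrt{p_{t,a}/t}\;\hat\mu_{t,a}^2,\qquad\mathbb E_t\hat\mu_{t,a}^2\le\frac4{w_{t,a}},\qquad w_{t,a}\ge\max\Big\{\frac{p_{t,a}}2,\sqrt{\frac{p_{t,a}}{k_t}}\Big\}.$$
These give $\mathbb E_t\zeta_t+\mu_{t,a^*}\le24\sqrt{k_t/t}$.

By Cauchy–Schwarz on each range $q_r\le i-j<q_{r+1}$ and by (6),
$$\sum_{t\le t_j}\sqrt{\bar k_t/t}\le4\sum_{i\ge j}\sqrt{2^it_i}\le20\Gamma_j.$$
Combine this with Lemmas 8 and 9. Outside an event of probability $e^{-3\ell}$, if $t_j$ is regular then
$$\sum_{t\le t_j}\big(\mu_{t,a^*}-\langle p_t,\hat\mu_t\rangle\big)\le CR_j.\tag{7}$$

*Step 2: lucky arms.* Split the first $t_j$ rounds into the blocks $(t_{j+q_{r+1}},t_{j+q_r}]$. If block $r$ begins with a regular round, it begins with at most $2^{j+q_{r+1}+1}$ candidates. These have at most $\exp(3q_{r+1}2^j)$ subsets $I$ of size $2^j$.

For each such $I$, apply Lemma 8 on the block to $\sum_{a\in I\cap S_t}\hat\mu_{t,a}$, with $\rho=2K$, $\Sigma=8\cdot2^jV_{j+q_r}$ and $x=6q_{r+1}2^j$. The total failure probability is at most $\sum_re^{-3q_{r+1}}\le2e^{-3\ell}$.

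Suppose that no bound fails and that $t_j$ is regular. Any $I\subseteq S_{t_j}$ of size $2^j$ is covered in every block. Summing over blocks and using (6) gives
$$2^{-j}\sum_{a\in I}\sum_{t\le t_j}(\hat\mu_{t,a}-\mu_{t,a})\le CR_j.$$
Call $a\in S_{t_j}$ *lucky* if its inner sum exceeds this bound. Then fewer than $2^j$ arms are lucky.

*Step 3: the threshold.* Take the least $m\ge1$ with $\lambda_m\le\sqrt{\ell/V_j}$. Then $1/\lambda_m\le2K+2\sqrt{V_j/\ell}$. Since $V_j\le2Kt_0$, we have $m\le C\ln(4Kt_0)$, and so $\ln(m(m+1)/\delta)\le C\ell$. If $t_j$ is regular, the right side of (4) in that round is therefore at most $CR_j$.

*Step 4: induction.* By Theorem 3, the probability that $a^*$ is removed or that some bound above fails is at most $\delta+3(J+1)e^{-3\ell}\le2\delta$. Exclude these events, assume $\mathcal G$, and suppose that the race is still running in round $t_0$.

Round $t_J$ is regular because $K\le2^{J+1}$. If $t_j$ is regular, then by (7) every candidate that is not lucky has
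$$Z_{t_j,a}\ge\sum_{t\le t_j}\Delta_{t,a}-CR_j.$$
Choose $C_0$ large. By Step 3, the only survivors of round $t_j$ are $a^*$, the lucky arms, and the arms excepted in $\mathcal G$. They number at most $2^{j+1}-1$. For $j\ge1$ this makes $t_{j-1}$ regular. For $j=0$ it ends the race. ∎

## D Interpretable Bounds - Details

For $I\subseteq\{0,\dots,J\}$ define
$$E(I)=\int_0^\infty\sqrt{\#\{i\in I:V_i>u^2\}}\,du.$$
Summation by parts shows that $E_j=E(\{j+1,\dots,J\})$. The set function $E$ is monotone and subadditive, and
$$\sqrt{(i-j)V_i}\le E_j\le\sqrt{(J-j)V_j}\qquad(i\ge j).\tag{8}$$
Monotonicity shows that $\Gamma_j$ is nonincreasing in $j$, so the solution of (3) is indeed a schedule. At $j=J$, equation (3) gives
$$\ell2^J/d_J^2\le t_J\le2n_0+\ell2^J/d_J^2,\qquad\sqrt{V_J}\ge2^J\sqrt\ell/d_J.\tag{9}$$

**Proof of Theorem 6.** (a) The right side of (3) is nondecreasing in each of $t_j,\dots,t_J$. In $t_j$ it is concave and positive at zero. By downward induction, any positive vector that satisfies (3) with "$\ge$" dominates the critical schedule. Let $A=\ell'/(\ell q^2)$. Multiplying the schedule by $A$ and replacing $\ell$ by $\ell'$ multiplies $\Gamma_j$ by at most $\sqrt{A\ell'/\ell}=Aq$. So $(At_j)$ is such a vector for $q\boldsymbol\Delta$ and $\ell'$.

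(b) Let $B=\sum_j2^j/d_j$. Monotonicity of the profile gives $H\le B\le2H$. By (3), $V_j-V_{j+1}\ge2^j\sqrt{\ell V_j}/d_j$, where $V_{J+1}=0$. Hence
$$\sqrt{V_j}-\sqrt{V_{j+1}}\ge2^{j-1}\sqrt\ell/d_j,$$
and so $\sqrt{V_0}\ge B\sqrt\ell/2$. Also $V_0\ge Kn_0/2$. Since $\Gamma_0\ge\sqrt{\ell V_0}$, the lower bound follows.

For the upper bound, (8) and (3) give $\Gamma_0^2\le2(\ell+J)V_0$ and $V_0\le2Kn_0+B\Gamma_0$. Therefore $\Gamma_0\le2(\ell+J)B+2\sqrt{(\ell+J)Kn_0}$.

(c) By (3) and (8),
$$V_0\le4K+\frac{\sqrt{V_0}}\Delta\sum_j2^j\big(\sqrt\ell+\sqrt{J-j}\big)\le4K+\frac{CK\sqrt{\ell V_0}}\Delta.$$
With (9), this shows that $\sqrt{V_0}\asymp\sqrt{V_J}\asymp K\sqrt\ell/\Delta$. Apply (8) at $j=0$.

(d) Here $H\asymp(\ln K)/\Delta$. In view of (b), it suffices to prove that $\Gamma_{J-r}\ge(r+1)^2/(72\Delta)$ for all $r$. For $r=0$ this follows from (9). For $r\ge1$ let $r'=\lfloor r/2\rfloor$. By induction,
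$$V_{J-r'}\ge\frac1\Delta\sum_{u\le r'}\Gamma_{J-u}\ge\frac{(r+1)^3}{24\cdot72\,\Delta^2}.$$
Since $r-r'\ge(r+1)/3$, the claim follows from (8). ∎

## E EAL Sample Complexity Analysis

**Proof of Theorem 5.** First consider one race with confidence $\delta$. Let $(t_j)$ be the critical schedule. The hypotheses give $d_J^2(\ell+J)\le2\ell$. By (8) and (9),
$$\Gamma_j\ge\sqrt{(\ell+J-j)V_J}\ge cK(\ell+J-j).$$

Take $A\ge3$ and the integer schedule $T_j=\lceil At_j\rceil$. Theorem 6(b) gives $t_0\le C(n_0+K(\ell+J)/\Delta_{\min}^2)$. Hence Theorem 4 applies to $(T_j)$ with $C\ell\ln A$ in place of $\ell$. The cumulative gap it requires at time $T_j$ is at most $C\sqrt A(\ln A)\Gamma_j$.

In $\mathcal C(\boldsymbol\Delta,n_0)$, all but fewer than $2^j$ suboptimal arms have cumulative gap at least $d_jT_j\ge A\Gamma_j$ at that time. For a large universal $A$ this is enough. So the race stops by time $C\mathcal T(\ell)$ with probability at least $1-2\delta$.

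In EAL, race $i$ faces the potential rewards $X_{t,a}\mathbb 1\{I=i\}$. These satisfy Assumption 1, with profile $2^{-i}\boldsymbol\Delta$. By Theorem 3, the error probability of EAL is at most $\sum_i\delta8^{-i}\le\delta$.

The single-race bound applies to race $i$ with $4i\ell$ in place of $\ell$. By Theorem 6(a),
$$\mathbb P\big(\tau>Ci4^i\,\mathcal T(\ell)\big)\le2\delta8^{-i}\qquad(i\ge1).$$
Summing these tail bounds gives $\mathbb E\tau\le C\mathcal T(\ell)$. ∎

## F Lower Bounds - Details

We prove Theorem 7. Fix the learner, and let $(t_j)$ be the critical schedule for $\ell=L$. Let $\varepsilon>0$ be a small universal constant. Constants multiplying $\varepsilon^2$ do not depend on $\varepsilon$, while other constants may.

### F.1 A target schedule

The recursion grants $\sqrt{LV_j}$ at every $j$, but the environment can spend a divergence of order $L$ only once. We first show that once is enough. Let $j^*$ be the least $j$ with $E_j\le\sqrt{LV_j}$. It exists because $E_J=0$. Put
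$$V^*=V_{j^*},\qquad\theta_j=\min\{1,V_j/V^*\},\qquad t_j'=\theta_j^3t_j,\qquad V_j'=\theta_j^3V_j.$$
Note that $t_0'=\mathcal T(L)$.

Group the indices $i\le j^*$ by the value of $\lfloor\log_2(V_i/V^*)\rfloor$. Set $\beta_i=r^{-1/2}$ if $i$ is the $r$-th largest index of its group.

**Lemma 10.** *For every $j$,*
$$\sum_{i\ge j}2^it_i'\ge\frac{V_j'}4,\qquad t_j'\le n_0+\frac3{d_j}\Big(\theta_j^3\sqrt{LV^*}+\sum_{j<i\le j^*}\beta_i\sqrt{V_i}\Big).$$

*Proof.* The first sum equals
$$\sum_{i\ge j}(V_i-V_{i+1})\theta_i^3\ge\int_0^{V_j}\min\{1,v/V^*\}^3dv\ge V_j'/4.$$
For $j\ge j^*$, the second claim follows from $\Gamma_j\le\Gamma_{j^*}\le2\sqrt{LV^*}$. For $j<j^*$, subadditivity gives
$$\Gamma_j\le2E_j\le2\sqrt{LV^*}+2E(\{j+1,\dots,j^*\}).$$
The last set meets each group in a set $I$ consisting of that group's largest indices. For such a set, $E(I)\le\sqrt{|I|\max_IV_i}\le\sqrt2\sum_{i\in I}\beta_i\sqrt{V_i}$. Sum over the groups. ∎

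For $i\le j^*$ and $v\ge0$ let
$$f_i(v)=V_i^{-1/4}\max\{v,V_J\}^{-1/4}\,\mathbb 1\{v\le V_i\}.$$
For any $j,s$ let $F_{j,s}=\sum_{j<i\le\min\{s,j^*\}}\beta_if_i$. Since $f_i$ is nonincreasing,
$$\int_0^vf_i\ge\sqrt{V_i}\,\min\{1,v/V_i\}^{3/4}\min\{1,v/V_J\}^{1/4}.\tag{10}$$
We also have, for $s\ge j$,
$$\int f_{j^*}^2\le2,\qquad\int F_{j,s}^2\le C(s-j),\qquad f_{j^*}\le V_J^{-1/2},\qquad F_{j,s}\le C\sqrt{J/V_J}.\tag{11}$$
To see this, note that $\int f_if_{i'}\le2(V_i/V_{i'})^{1/4}$ when $V_i\le V_{i'}$. If $F_{j,s}$ contains $r_m$ indices of group $m$, their coefficients sum to at most $2\sqrt{r_m}$. Therefore
$$\int F_{j,s}^2\le C\sum_{m,m'}2^{-|m-m'|/4}\sqrt{r_mr_{m'}}\le C\sum_mr_m.$$
The pointwise bounds follow from $f_i\le2^{-m/4}V_J^{-1/2}$ for $i$ in group $m$.

### F.2 The environment

Let
$$\pi_j=\varepsilon2^{(j-J)/2},\qquad n_1=\lfloor\varepsilon^3L2^J/d_J^2\rfloor,\qquad n_2=\max\{n_1,\lfloor n_0/2\rfloor\}.$$
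Then $n_2\ge1$ and $n_2\ge n_0/3$. By (9), also $n_2\ge c\,t_J$.

For each arm $a<K$ we define a *stage* $s_t$, a *clock* $v_t$, and *weights* $m_t^j$ for $0\le j\le J$. They are functions of the history alone. We suppress the index $a$, and so write $w_t$ for $w_{t,a}$.

Start from $s_1=J$, $v_0=0$ and $m_1^j=1$. In a round with $s_t\ge0$ put
$$\kappa_t=2^J\sum_{j\le s_t}\pi_jm_t^j,\qquad Y_t=\max\{1,w_t\kappa_t\},\qquad v_t=v_{t-1}+\kappa_t/Y_t,$$
$$h_t=d_J\mathbb 1\{t\le n_1\}+\varepsilon\sqrt L\int_{v_{t-1}}^{v_t}f_{j^*},\qquad g_t^j=\varepsilon\int_{v_{t-1}}^{v_t}F_{j,s_t},\qquad G_t^j=\sum_{r\le t}(h_r+g_r^j).$$
Here $h_t+g_t^j$ will be the gap of an arm of type $j$. Note that $G_t^j$ is nonincreasing in $j$.

If $t+1\le n_2$, set $s_{t+1}=J$. Otherwise let $s_{t+1}$ be the largest $j\le s_t$ with $G_t^j\ge d_j(t+1)$, or $-1$ if there is none. Finally set
$$\Lambda_t^j=\begin{cases}\dfrac{1-(h_t+g_t^j)X_t}{1-h_tX_t}&\text{if }A_t=a,\\[1ex]1&\text{otherwise,}\end{cases}\qquad m_{t+1}^j=\min\Big\{m_t^j\Lambda_t^j,\ 2^{(\max\{s_{t+1},j\}-J)/2}\Big\}.$$
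Once the stage is $-1$, the stage, clock and weights are frozen, with $\kappa_t=g_t^j=0$ and $Y_t=\Lambda_t^j=1$.

Let $\hat t_j$ be the last round with $s_t\ge j$, and let $\hat v_j=v_{\hat t_j}$. The $G_t^j$ are bounded by a constant, so the $\hat t_j$ are bounded stopping times. The stage rule gives
$$\hat t_j\ge n_2,\qquad2d_j\hat t_j\ge G^j_{\hat t_j}.\tag{12}$$
The cap on the weights gives $\kappa_t\le4\varepsilon2^J$. By (9), (11) and the hypothesis on $\Delta_{\max}$,
$$h_t+g_t^j\le d_J+C\varepsilon^2d_J\sqrt{(L+J)/L}\le1/2.$$
Since $w_t(v_t-v_{t-1})\le1$, Cauchy–Schwarz gives, for any square-integrable $f$,
$$w_t\Big(\int_{v_{t-1}}^{v_t}f\Big)^2\le\int_{v_{t-1}}^{v_t}f^2.\tag{13}$$

**The instance $P$.** Rewards are $\pm1$, and the best arm is $K$, with mean $0$. Every other arm independently receives type $j$ with probability $\pi_j$, and is otherwise dead from the start.

- A dead arm has mean $-1/2$.
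- A living arm of type $j$ has mean $-(h_t+g_t^j)$.
- After round $t$, a living arm of type $j$ passes an independent test with probability $m_{t+1}^j/(m_t^j\Lambda_t^j)$. It stays alive if it passes and $j\le s_{t+1}$.

An arm *reaches stage $i$* if it has a type $j\le i$ and passes all tests before its first round with $s_t\le i$. It is a *finalist* if it has type $0$ and passes all tests through round $\hat t_0$. Every finalist reaches stage $0$.

**The hard instance $\tilde P$.** This instance follows $P$ until some stage $i$ has been reached by more than $2^i$ arms. At that moment, before the next round is played, all arms other than $K$ die.

We check that $\tilde P\in\mathcal C(\boldsymbol\Delta,n_0)$. An arm that is alive in a round $t>n_0/2$ has cumulative gap at least $d_{s_t}t$. This follows from $h_t\ge d_J$ if $t\le n_1$, and from the stage rule otherwise. After its death, its gap is $1/2$. So if its last living round has stage $i$, its running averages from $n_0$ on are at least $d_i$. This remains true if it dies by round $n_0/2$, since these averages are then at least $1/4$.

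At most $2^i$ arms are ever alive at a stage $\le i$. Hence for $k\le2^J$, the $k$-th smallest infimum of running averages is at least $d_{\lceil\log_2k\rceil}\ge\Delta_{(k)}$. For $k>2^J$ it is $1/2$.

**The instances $Q_a$.** Let $Q_a$ agree with $P$, except that arm $a$ has no type. Its mean is $-h_t$ for $t\le\hat t_0$ and $-1/2$ afterwards. Write $\bar Q$ and $\bar{\mathbb E}$ for drawing $a<K$ uniformly and then running $Q_a$. Under these laws, processes without an arm index belong to arm $a$.

In each round, the likelihood ratio $\Lambda_t^j$ times the probability of passing the test equals $m_{t+1}^j/m_t^j$. These factors telescope. So for every nonnegative function $\varphi$ of the first $t-1$ rounds of history,
$$\mathbb E_P\big[\varphi\,\mathbb 1\{a\text{ is alive in round }t\}\big]=2^{-J}\,\mathbb E_{Q_a}[\varphi\,\kappa_t].\tag{14}$$
Likewise, for every event $\mathcal A$ determined by the entire history and by the types and tests of the other arms,
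$$P\big(\mathcal A\cap\{a\text{ is a finalist}\}\big)=\mathbb E_{Q_a}\big[\mathbb 1_{\mathcal A}\,\pi_0m^0_{\hat t_0+1}\big].\tag{15}$$
Take $\varphi=w_{t,a}$ in (14) and sum over $a$. As $2^J\le K-1$, we obtain
$$\bar{\mathbb E}[w_t\kappa_t]\le1,\qquad\bar{\mathbb E}\,Y_t\le2.\tag{16}$$

### F.3 The weights stay large

Let $D_j=\max_t\ln\big(2^{(j-J)/2}/m_t^j\big)$. Then $D_j\ge0$ and $D_J=0$. By definition,
$$\kappa_t\ge\varepsilon\sum_{j\le s_t}2^je^{-D_j}.\tag{17}$$

**Lemma 11.** *$\bar{\mathbb E}D_j\le C$ for every $j$.*

*Proof.* Unrolling the recursion gives
$$m_t^j=\min_{r\le t}\ 2^{(\max\{s_r,j\}-J)/2}\prod_{r\le u<t}\Lambda_u^j.$$
For $i\ge j$, let $r_i$ be the first round with stage at most $i$, and let $O_i=\max_t\big|\sum_{r_i\le u<t}\ln\Lambda_u^j\big|$. Then
$$D_j\le\max_{i\ge j}\Big\{2O_i-\tfrac{\ln2}2(i-j)\Big\}.$$
Under $Q_a$ we have $\mathbb E_u\Lambda_u^j=1$. In rounds with $s_u\ge0$ we also have
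$$\mathbb E_u\big[1/\Lambda_u^j\big]=1+\frac{w_u(g_u^j)^2}{1-(h_u+g_u^j)^2}\le\exp\big(2w_u(g_u^j)^2\big).$$
By (11) and (13), $\sum_{u\ge r_i}w_u(g_u^j)^2\le C\varepsilon^2(i-j)$. Apply Ville's inequality to the product of the $\Lambda_u^j$ and to its compensated reciprocal. This gives $Q_a(O_i>y)\le2\exp(C\varepsilon^2(i-j)-y)$. For small $\varepsilon$,
$$Q_a(D_j>y)\le2\sum_{i\ge j}\exp\Big(\big(C\varepsilon^2-\tfrac{\ln2}4\big)(i-j)-\tfrac y2\Big)\le Ce^{-y/2}.\qquad∎$$

### F.4 The stages end late

**Lemma 12.** *$\bar Q\big(\hat t_0\ge c\,\mathcal T(L)\big)\ge0.9$.*

*Proof.* Put $N_j=\lceil t_j'\rceil$. Measure the shortfall against the targets by
$$x_j=\min\{1,\hat t_j/N_j\},\qquad y_j=\min\{1,\hat v_j/V_j'\},\qquad z=\min\{1,\hat v_J/V_J\}.$$
The number $\alpha=\max_j\bar{\mathbb E}\ln(1/x_j)$ is finite, since $\hat t_j\ge1$.

*The first stage.* By (17) and Cauchy–Schwarz, $\hat v_J\ge\varepsilon2^Jn_2^2/\sum_{t\le n_2}Y_t$. With $n_2\ge c\,t_J$ and (16), this gives $\bar{\mathbb E}\ln(1/z)\le C$.

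*From times to clocks.* Let $\Xi_i=N_i^{-1/6}\sum_{t\le N_i}t^{-5/6}Y_t$. Then $\Xi_i\ge1$, and $\bar{\mathbb E}\,\Xi_i\le12$ by (16). For the integer $r=x_iN_i$ we have $\sum_{t\le r}Y_t\le r^{5/6}N_i^{1/6}\Xi_i$. By Cauchy–Schwarz, $\sum_{t\le r}1/Y_t\ge N_ix_i^{7/6}/\Xi_i$. So (17) yields
$$\hat v_j\ge\varepsilon\sum_{i\ge j}2^ie^{-D_i}\sum_{t\le\hat t_i}\frac1{Y_t}\ge\varepsilon\sum_{i\ge j}2^it_i'\,\frac{x_i^{7/6}e^{-D_i}}{\Xi_i}.$$
The coefficients $2^it_i'$ are deterministic, and by Lemma 10 they sum to at least $V_j'/4$. Concavity of the logarithm and Lemma 11 give
$$\bar{\mathbb E}\ln(1/y_j)\le C+\tfrac76\alpha\qquad\text{for all }j.\tag{18}$$

*From clocks to times.* For $j<i\le j^*$, the function $f_i$ contributes to $g_t^j$ in all rounds $t\le\hat t_i$. Also $\min\{1,V_j'/V^*\}=\theta_j^4$. Hence (10) and (12) give
$$\hat t_j\ge c\,z^{1/4}\Big[n_0+\frac1{d_j}\Big(\theta_j^3\sqrt{LV^*}\,y_j^{3/4}+\sum_{j<i\le j^*}\beta_i\sqrt{V_i}\,y_i^{3/4}\Big)\Big].$$
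By Lemma 10, the bracket is at least $cN_j$ when every $y_i$ is replaced by $1$. Concavity of the logarithm and (18) therefore give
$$\alpha\le C+\tfrac34\max_i\bar{\mathbb E}\ln(1/y_i)\le C+\tfrac78\alpha.$$
Thus $\alpha\le C$. Apply Markov's inequality to $\ln(1/x_0)$. ∎

### F.5 The learner cannot stop, and few arms reach each stage

**Lemma 13.** *$\bar Q(\tau>\hat t_0)\ge0.6$.*

*Proof.* Let $Q_a'$ agree with $Q_a$, except that arm $a$ always has mean $0$ and is the designated best arm. Consider the laws through round $\hat t_0$, including the types and tests of the other arms. By the chain rule, (11) and (13), their divergence is at most
$$\mathbb E_{Q_a}\sum_{t\le\hat t_0}w_th_t^2\le2d_J^2\sum_{t\le n_1}\mathbb E_{Q_a}w_t+4\varepsilon^2L.$$
For $t\le n_1$ we have $\kappa_t\ge\varepsilon2^J$, so (16) gives $\bar{\mathbb E}w_t\le2^{-J}/\varepsilon$. The average divergence is thus at most $6\varepsilon^2L$. By (5),
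$$\bar Q(\tau\le\hat t_0,\ \tilde a=K)\le0.28+12\varepsilon^2\le0.3.$$
Arm $K$ is best in every $Q_a$, so $\bar Q(\tau<\infty,\ \tilde a\ne K)\le0.1$. ∎

Let $\mathcal E_a$ be the event that for every $i$, fewer than $2^i$ arms other than $a$ reach stage $i$.

**Lemma 14.** *$Q_a(\mathcal E_a)\ge0.9$.*

*Proof.* Fix $i$ and a set $I$ of arms other than $a$ and $K$. Condition on their types, and assume that all are at most $i$. For an arm of type $j$, consider
$$\mathbb 1\{\text{all tests before round }t\text{ were passed}\}/m_t^j,$$
stopped at the arm's first round with stage at most $i$.

The product of these processes over $I$ is a martingale starting at $1$. Indeed, averaging over the independent tests leaves a factor $1/\Lambda_t^j$ for each unstopped arm. Only the pulled arm's factor can differ from $1$, and it has conditional mean $1$ while that arm is alive.

If all of $I$ reaches stage $i$, the product ends at a value of at least $2^{|I|(J-i)/2}$. By Markov's inequality and averaging over types, this has probability at most
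$$\Big(2^{(i-J)/2}\sum_{j\le i}\pi_j\Big)^{|I|}\le(4\varepsilon2^{i-J})^{|I|}.$$
There are at most $(e2^{J+1-i})^{2^i}$ sets of size $2^i$. So for small $\varepsilon$, the complement of $\mathcal E_a$ has probability at most $\sum_i(8e\varepsilon)^{2^i}\le0.1$. ∎

### F.6 Proof of Theorem 7

For each $a<K$, using the processes of arm $a$, let
$$\mathcal A_a=\mathcal E_a\cap\{\tau>\hat t_0\ge c\,\mathcal T(L)\}\cap\{D_0\le C\}.$$
By Lemmas 11–14, the constants can be chosen so that the average of $Q_a(\mathcal A_a)$ over $a$ is at least $0.3$.

The events $\mathcal A_a\cap\{a\text{ is a finalist}\}$ are disjoint, because on $\mathcal E_a$ no other arm reaches stage $0$. On each of them, every stage $i$ is reached by at most $2^i$ arms, so $\tilde P$ coincides with $P$ there. On $\mathcal A_a$ we also have $\pi_0m^0_{\hat t_0+1}\ge\varepsilon2^{-J}e^{-C}$. By (15),
$$\tilde P\big(\tau>c\,\mathcal T(L)\big)\ge\varepsilon2^{-J}e^{-C}\sum_{a<K}Q_a(\mathcal A_a)\ge0.3\,\varepsilon e^{-C}.$$
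Since $\tilde P\in\mathcal C(\boldsymbol\Delta,n_0)$, the theorem follows. ∎
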